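# Approximate Linear Programming Needs Exponentially Many Prespecified Basis Functions for Average-Cost Queueing Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming bounds the optimal average cost of a control problem by searching the span of a set of basis functions. This paper asks how tight the bound can be made for multiclass queueing networks with linear holding costs, when idling is allowed. At load $\rho$, linear functions already come within a factor $1/(1-\rho)$ of the optimal cost. We show that, in the worst case, no prespecified basis of manageable size does much better. For every $\varepsilon>0$ there are $a>0$ and arbitrarily large networks, with $K$ buffers, unit service rates and two-step routes, that have the following property. For any $2^{K^a}$ functions of polynomial growth, chosen with knowledge of the network but not of its holding costs, some holding costs make the bound too small by a factor $(1-\rho)^{-(1-\varepsilon)}$. With the factor $(1-\rho)^{-1/6}$, the same holds for $2^{\Omega(K)}$ functions. Bases chosen with knowledge of the costs also fail if they consist of polynomials, or of polynomially growing functions of at most $K^a$ buffers each. The results need no complexity assumption. They concern the value of the linear program and make no claim about greedy policies.

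## 1 Introduction

Approximate linear programming (ALP) replaces the differential cost function of a large control problem by a linear combination of prespecified basis functions [20, 8]. De Farias and Van Roy [7] showed that its usual average-cost form, the *first-phase ALP*, is a method for estimating the optimal average cost. For a single queue, their estimate is accurate to 2% with four basis functions, although the resulting policy is poor.

The same program, or its dual, is a standard source of lower bounds for queueing networks. Quadratic functions were introduced in [5, 14] and are exact for a single station. Later work added semidefinite constraints [4] and piecewise polynomial functions [16, 3]. Elsewhere, ALP is used with functions of a few state variables [11] or with random features [18]. General error bounds [8, 21] and methods for selecting state-relevance weights [15] take the quality of the basis as given. They leave open whether a small basis of good quality exists.

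We give a negative answer for queueing networks. All basis functions below have polynomial growth, and servers may idle. There are three main conclusions.

**A limitation of every prespecified basis.** We construct networks with $K$ buffers on which any $2^{(K-4)/16}$ basis functions underestimate the optimal cost by a factor $(1-\rho)^{-1/6}$, for some holding costs. The functions may depend on the routes and rates, and need not be computable. They may not depend on the holding costs.

**Near-optimality of linear functions in the worst case.** Linear functions always come within a factor $1/(1-\rho)$. For each $\varepsilon>0$, we show that $2^{K^a}$ prespecified functions cannot guarantee a factor better than $(1-\rho)^{-(1-\varepsilon)}$, where $a>0$ depends on $\varepsilon$. This holds when $1/(1-\rho)$ and the ratios of holding costs are polynomial in $K$.

**Failure of the usual architectures on a fixed instance.** The same gap occurs on a single network with known costs if the basis consists of all polynomials, or of all functions of at most $K^a$ buffers. Yet one explicit function, fitted to the costs, certifies a bound of the correct order $1/(1-\rho)$.

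Earlier negative results are of a different kind. Optimal control of closed networks is EXP-complete [19], and value functions of factored problems have no small circuits under a complexity assumption [1]. Neither result restricts a linear program whose basis functions are arbitrary. Lower bounds on extended formulations [22, 6] also fix a program before its objective is known. They count inequalities, however, and ALP has one for every state-action pair.

Several ingredients of the proof are borrowed. Orthogonality of ridge functions was used against fixed bases by Barron [2]. Hidden directions are familiar from statistical query lower bounds [9], and such bounds were applied to convex relaxations in [10]. Rearrangement of jobs at fixed workload is the basis of the workload formulation of [12], and the signed workload of Section 4 resembles the martingale used for push-pull networks in [17]. The new step is to show that a hidden direction constrains *every feasible solution* of the ALP, although the costs are linear and the optimal differential cost function need not be approximated.

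## 2 Multiclass Queueing Networks

A network has finitely many single-server stations and finitely many routes. Jobs arrive on each route as an independent Poisson process. They visit the stations of the route in order and need an exponential service of mean 1 at each.

There is one buffer for each step of each route. The first buffer of a route is its *entry buffer*. The state $x\in\mathbb Z_+^K$ lists the buffer contents. We write $e_k$ for the $k$th unit vector and $\mathbf 1$ for the vector of ones.

Let $\alpha_k$ be the arrival rate of the route containing buffer $k$. The load of a station is the sum of $\alpha_k$ over its buffers, and $\rho<1$ is the largest load. A service at buffer $k$ changes the state by $a_k$. This vector is $e_{k'}-e_k$ if $k'$ is the next buffer, and $-e_k$ if the job leaves.

An *action* is a vector in
$$U=\Big\{u\ge 0:\ \sum_{k\text{ at }s}u_k\le 1\text{ for every station }s\Big\}.$$
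It is *available* at $x$ if $u_k=0$ whenever $x_k=0$. Its generator is
$$\mathcal L_uh(x)=\sum_{k\text{ entry}}\alpha_k\,[h(x+e_k)-h(x)]+\sum_k u_k\,[h(x+a_k)-h(x)].$$
Note that $\sum_{k\text{ entry}}\alpha_ke_k=-\sum_k\alpha_ka_k$, so the action $u=\alpha$ has zero drift.

Given holding costs $c>0$, let $\lambda^*(c)$ be the infimum of $\limsup_T T^{-1}\int_0^T \mathrm E\,c^Tx_t\,dt$ over nonanticipating policies, starting from the empty state.

The *workload* $w_s(x)$ is the number of visits to station $s$ still to be made by the jobs in $x$. It is linear in $x$. Moreover, $w_s(a_k)=-1$ if $k$ is at $s$, and $w_s(a_k)=0$ otherwise. Finally, we write $\nabla_kh(x)=h(x+e_k)-h(x)$.

## 3 Approximate Linear Programming

Let $\mathcal V$ be a linear space of functions on $\mathbb Z_+^K$, each bounded in absolute value by some polynomial. The approximate LP is
$$\sup_{\lambda\in\mathbb R,\ h\in\mathcal V}\ \lambda\qquad\text{s.t.}\quad c^Tx+\mathcal L_uh(x)\ge\lambda\quad\text{for all }x\text{ and all available }u.\tag{1}$$
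After uniformization, this is the first-phase ALP of [7]. We denote its value by $\lambda_{\mathcal V}(c)$. Some growth condition is necessary, since exponential functions can make (1) unbounded even for one queue.

The following elementary bound is our benchmark.

**Lemma 1.** *If $\mathcal V$ contains the linear functions, then $\lambda_{\mathcal V}(c)\ge(1-\rho)\lambda^*(c)$.*

**Proof:** Let $h$ be linear with $h(a_k)=-c_k$ for all $k$. Then $\mathcal L_uh=c^T(\alpha-u)$. Available actions satisfy $u\le x$, so $\lambda=c^T\alpha$ is feasible. Under processor sharing, a buffer $k$ at a station of load $\rho_s$ has stationary mean $\alpha_k/(1-\rho_s)$ [13]. Hence $\lambda^*(c)\le c^T\alpha/(1-\rho)$. □

## 4 Accuracy of the approximate LP: a family of counterexamples

The construction depends on positive integers $b$ and $r$ and on the load $\rho=1-\delta$. Let $n=(b+1)^r$, and let $C$ be a sufficiently large absolute integer constant.

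**Assumption 1 (Parameters).** *The number $1/\delta$ is an integer and $n^{Cr}\le 1/\delta\le 2^{b/C}$.*

For each $r$, such a $\delta$ exists for all large $b$.

We first define a tree on the $n$ nodes $\{0,\dots,b\}^r$. The root is the all-zero string and has level $r+1$. The *level* of any other node $v$ is the position of its first nonzero digit. Its parent $v'$ is obtained by setting that digit to zero. Thus parents have higher levels than their children, and every node of level greater than $j$ has exactly $b$ children of level $j$.

Each node $v$ has two stations, $v^+$ and $v^-$, and there are two kinds of routes:

- Each nonroot node has *link routes* $v^+\to v'^-$ and $v^-\to v'^+$, each of rate $\beta=1/(8n)$.
- Each node has *local routes* $v^+\to v^-$ and $v^-\to v^+$, each of rate $(\rho-\beta\deg v)/2$.

Every station has load $\rho$ and at most $n+1$ buffers. Every route has rate at least $\beta$, and $K=8n-4$.

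We call the entry buffers of local routes *reservoirs*. Let $q_v$ and $o_v$ be the first and second buffers of the route $v^-\to v^+$. Let $l_v$ be the entry buffer of $v^+\to v'^-$.

The holding costs $c_\sigma$ depend on one bit $\sigma_v$ for each nonroot node. The *cheap* buffers are the reservoirs, the buffers $l_v$ with $\sigma_v=1$, and the buffers $o_v$ with $\sigma_v=0$. They have holding cost $\delta^6$. All other buffers have holding cost 1.

Let $D_v=w_{v^+}-w_{v^-}$. Let $S$ consist of the root and every node $v$ such that $\sigma$ equals 1 at $v$ and at all its nonroot ancestors. Define the signed workload $y=\sum_{v\in S}D_v$. Then $|y(e_k)|\le1$ for every buffer, and $y(e_k)=0$ for every cheap buffer. Therefore $c_\sigma^Tx\ge|y(x)|$.

**Lemma 2.** *For every $\sigma$, some function of linear growth satisfies the constraints of (1) with $\lambda=1/(10\delta)$, and $\lambda^*(c_\sigma)\ge 1/(10\delta)$.*

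**Proof:** Let $R=\lfloor 1/(4\delta)\rfloor$. Let $f(y)=y^2/2$ for $|y|\le R$, and $f(y)=R|y|-R^2/2$ otherwise. Let $w$ be the total workload of the $2|S|$ stations of $S$, and let $I$ be their total unused capacity under $u$.

Arrivals contribute no drift to $y$, and the drift due to services is at most $I$ in absolute value. Services change $y$ by $\pm1$ at total rate $2|S|-I$. Since $f$ is convex and $|f'|\le R$,
$$\mathcal L_uf(y)\ge-(R+\tfrac12)I+|S|\,1_{\{|y|<R\}},\qquad \mathcal L_uw=I-2|S|\delta.$$
For $h=(R/|S|)\,[f(y)+(R+\tfrac12)w]$, it follows that
$$c_\sigma^Tx+\mathcal L_uh\ge|y|+R\,1_{\{|y|<R\}}-R(2R+1)\delta\ge R(\tfrac12-\delta)\ge\frac1{10\delta}.$$
Dynkin's formula gives $\mathrm Eh(x_T)+\int_0^T\mathrm E\,c_\sigma^Tx_t\,dt\ge T/(10\delta)$. Under a policy of finite average cost, $\mathrm Eh(x_T)$ is bounded along a sequence $T\to\infty$. The bound on $\lambda^*$ follows. □

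The function in Lemma 2 depends on $\sigma$. We will show that, for most $\sigma$, nothing in a space of the following kind can replace it.

**Assumption 2 (Basis).** *The space $\mathcal V$ is spanned by at most $2^{b/2}$ functions of polynomial growth that do not depend on $\sigma$, together with any functions of polynomial growth that each involve at most $b/(6\log_2(1/\delta))$ buffers.*

The idea is as follows. A solution with large $\lambda$ must be strongly curved near the hyperplane $y=0$. Its slope is bounded, so this curvature cannot persist far from the hyperplane. A small space cannot resolve a thin neighborhood of an unknown hyperplane, unless it can read $\sigma$ from the buffers that are occupied. We exclude that possibility by rearranging jobs without changing workloads. Large rearrangements are expensive, so we use the $r$ levels of the tree to reduce their scale in stages.

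Assumptions 1 and 2 hold from now on. We write $A\lesssim A'$ for $A\le n^{O(1)}A'$. A quantity is *negligible* if it is at most $\delta^{-O(1)}2^{-b/4}$. All implied exponents are absolute, and $C$ is chosen after them. In particular, $b$ is large and negligible quantities are at most 1.

## 5 Regularity of feasible solutions

Feasible solutions of (1) may be irregular. We first show that a fixed averaging operation makes them Lipschitz. Let $\mathcal B=\{0,\dots,\delta^{-2}\}^K$. A point is *interior* if its coordinates lie between $1$ and $\delta^{-2}-1$.

**Lemma 3.** *There is a linear space $\mathcal H$ of functions on $\mathbb Z^K$, independent of $\sigma$ and of dimension at most $2^{b/2+1}$, with the following property. If $\lambda\ge0$ is feasible in (1) for $c=c_\sigma$, then some $H\in\mathcal H$ satisfies:*

*(a) $|H|\le\delta^{-O(1)}$ everywhere;*

*(b) $|H(x)-H(x')|\lesssim\delta^{-2}\|x-x'\|_1$ for $x,x'\in\mathcal B$;*

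*(c) $c^Tx+2K+\mathcal L_uH(x)\ge\lambda$ for all interior $x$ and all $u\in U$.*

**Proof:** Let $(\lambda,h)$ be feasible. Let $Z^\vartheta$ have independent coordinates with $\mathrm P(Z_k^\vartheta=i)=(1-\vartheta)\vartheta^i$, and put $h_\vartheta(x)=\mathrm Eh(x+Z^\vartheta)$.

Given $u\in U$, the action $\tilde u_k=u_k1_{\{Z^\vartheta_k>0\}}$ is available at $x+Z^\vartheta$. Memorylessness gives $\mathrm E[\phi(Z^\vartheta)1_{\{Z^\vartheta_k>0\}}]=\vartheta\,\mathrm E\phi(Z^\vartheta+e_k)$, so
$$\mathrm E\,\mathcal L_{\tilde u}h(x+Z^\vartheta)=\sum_k(\vartheta u_k-\alpha_k)\,a_k^T\nabla h_\vartheta(x).\tag{2}$$
By feasibility, this quantity is at least $-c^Tx-K\vartheta/(1-\vartheta)$. We use it for two values of $\vartheta$. In both cases we use that each $-e_k$ is a sum of at most two service vectors.

First take $\vartheta=1-\delta/2$ and $\vartheta u=\alpha\pm(\delta/2)e_k$. This yields
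$$\|\nabla h_{1-\delta/2}(x)\|_\infty\le\frac4\delta\Big(c^Tx+\frac{2K}\delta\Big).\tag{3}$$

Next take $\vartheta=1/2$ and $\vartheta u=\beta\mathbf 1\pm\beta e_k$. The vector $\theta=\sum_k(\beta-\alpha_k)a_k$ is supported on reservoirs, and $\|\theta\|_1\le n$. We obtain
$$\|\nabla h_{1/2}(x)\|_\infty\le16n\,\Gamma(x),\qquad\text{where }\ \Gamma(x)=c^Tx+K+\theta^T\nabla h_{1/2}(x).\tag{4}$$
In particular, $\Gamma\ge0$.

Dividing generating functions shows that $Z^{1-\delta/2}$ has the law of $Z^{1/2}+Z'$, for an independent $Z'\ge0$ with $\mathrm P(Z'=0)=\delta^K$. Hence (3) gives
$$\mathrm E\,\Gamma(x+Z')\lesssim\delta^{-1}(c^Tx+\delta^{-1}),\qquad \Gamma(x)\lesssim\delta^{-K-1}(c^Tx+\delta^{-1}).\tag{5}$$

We now average over the reservoirs. Let $M=\delta^{-3}$. Let $Z''$ vanish outside the reservoirs, and let its reservoir coordinates be independent, with probabilities proportional to $e^{-|i-M^2|/M}$ on $\{0,\dots,2M^2\}$. Then $c^TZ''\le4n\le K$. For a reservoir $q$, summation by parts gives
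$$|\mathrm E\nabla_q\phi(Z'')|\le\frac2M\,\mathrm E|\phi(Z'')|+2e^{-M}\max|\phi|,$$
where the maximum is over the supports of $Z''$ and $Z''+e_q$.

Put $\bar\Gamma(x)=\mathrm E\Gamma(x+Z'')$, and apply this inequality to $\phi=\nabla_kh_{1/2}(x+\cdot)$ with $x\in\mathcal B$. By (4) and (5), the last term is at most $e^{-M}\delta^{-K-O(1)}\le1/n$. Therefore
$$|\nabla_k\bar\Gamma(x)|\le2+32n^2\delta^3\,\bar\Gamma(x).$$
Any two points of $\mathcal B$ are joined in $\mathcal B$ by at most $K\delta^{-2}$ steps, and $32n^2K\delta\le1/2$. Thus $\max_{\mathcal B}\bar\Gamma\le2\min_{\mathcal B}\bar\Gamma+4K\delta^{-2}$.

By Markov's inequality, $Z'\in\mathcal B$ with probability at least $1/2$. So (5) gives $\min_{\mathcal B}\bar\Gamma\le2\,\mathrm E\bar\Gamma(Z')\lesssim\delta^{-2}$. It follows that $\bar\Gamma\lesssim\delta^{-2}$ throughout $\mathcal B$.

Define $H(x)=\mathrm Eh_{1/2}(x+Z'')-\mathrm Eh_{1/2}(Z'')$ on $\mathcal B$, and $H=0$ elsewhere. Inequality (4) gives (b), and hence (a). Averaging the constraints of (1) gives (c).

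The map $h\mapsto H$ is linear and independent of $\sigma$. On $\mathcal B$, it sends a function of $d$ buffers to a function of the same buffers. Such functions span a space of dimension at most $(K(\delta^{-2}+1))^d\le\delta^{-3d}$. Under Assumption 2 this is at most $2^{b/2}$, which proves the dimension bound. □

## 6 Rearrangement and hidden directions

For each $\sigma$, fix a feasible $\lambda_\sigma\ge0$ and a corresponding $H=H_\sigma$. Define the scales
$$\gamma=\lfloor\delta^{-2/(r+4)}\rfloor,\qquad \ell_j=\gamma^{r+3-j}\quad(1\le j\le r+1).$$
Assumption 1 makes $\gamma$ larger than every fixed power of $n$ that occurs below. Also $\gamma^2\ell_1\le\delta^{-2}\lesssim\gamma^2\ell_1$.

Let $\xi_t$ be the random walk on $\mathbb Z^K$ with generator $\mathcal L_\alpha$, started at 0. Write $P_tf(z)=\mathrm Ef(z+\xi_t)$. Each coordinate of $\xi$ is a difference of two Poisson processes of equal rate at most 1. The variance bound and the exponential maximal inequality give, for $\ell\ge2b$,
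$$\mathrm E\|\xi_t\|_1\le K\sqrt{2t},\qquad \mathrm P\Big(\sup_{t\le\ell^2/(8b)}\|\xi_t\|_\infty>\ell\Big)\le2Ke^{-b}.\tag{6}$$

We need two ways of holding the same workload. Define
$$d_v=e_{o_v},\qquad m_k=e_k-\sum_vD_v(e_k)\,d_v,$$
so that $D_v(m_k)=0$ for all $v$ and $k$. For a nonroot node $v$, define
$$\zeta_v=d_v-\sigma_vd_{v'},\qquad \bar\zeta_v=\zeta_v+\sigma_v(m_{l_v}-m_{q_{v'}}).$$
Thus $\bar\zeta_v=e_{o_v}$ if $\sigma_v=0$, and $\bar\zeta_v=e_{l_v}-e_{q_{v'}}$ if $\sigma_v=1$. It has the same workloads as $\zeta_v$ and is supported on cheap buffers. All these vectors have entries in $\{0,\pm1\}$.

For $j\le r$, let $p_j$ be the law of a sum of $b$ independent uniform variables on $\{0,\dots,3\ell_j-1\}$. Take independent variables $\eta_{j,k}$ for all buffers $k$, and $\eta_v$ for all nodes $v$ of level $j$, each with law $p_j$. Set
$$N_j=n^5\ell_j\mathbf 1+\sum_k\eta_{j,k}m_k,$$
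$$Y_j=N_j+\sum_{v\text{ of level }j}\eta_v\zeta_v,\qquad \bar Y_j=\sum_vw_{v^+}(N_j)\,e_{q_v}+\sum_{v\text{ of level }j}\eta_v\bar\zeta_v .$$

By symmetry, $D_v(\mathbf 1)=0$. Hence $D_v(N_j)=0$ for all $v$, and $Y_j$ and $\bar Y_j$ have equal workloads. The term $n^5\ell_j\mathbf 1$ dominates the random terms. So $Y_j\ge\frac12n^5\ell_j\mathbf 1$, and $\bar Y_j$ is nonnegative and supported on cheap buffers. Both vectors depend on $\sigma$ only through the bits of level $j$.

With $Y_{r+1}=n^5\ell_{r+1}\mathbf 1$, define for $1\le j\le r+1$
$$X_j=\sum_{i<j}\bar Y_i+\sum_{i\ge j}Y_i,\qquad F_j(z)=\mathrm EH(z+X_j),\qquad g_j=\mathcal L_\alpha F_j .$$
The expectation is over the variables $\eta$, with $\sigma$ fixed. For every outcome,
$$\tfrac12n^5\ell_j\mathbf 1\le X_j\le\tfrac12\delta^{-2}\mathbf 1,\qquad c_\sigma^TX_j\lesssim\ell_j .\tag{7}$$

The next lemma compares consecutive functions $F_j$.

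**Lemma 4.** *For $j\le r$ there are $T_j\lesssim\ell_j$ and $\Delta_j\lesssim\ell_j^2$, independent of $\sigma$, such that for $\|z\|_\infty\le n^4\ell_{j+1}$,*
$$F_j(z)\le P_{T_j}F_{j+1}(z)+\Delta_j,\qquad F_{j+1}(z)\le P_{T_j}F_j(z)+\Delta_j .$$

**Proof:** Condition on the variables $\eta$. Let $x$ and $x'$ be $z+X_j$ and $z+X_{j+1}$, in either order.

The service vectors form a basis of $\mathbb Z^K$. Since $x$ and $x'$ have equal workloads, the coefficients of $x'-x$ in this basis sum to zero at every station. So $x'-x$ is a sum of *exchanges* $a_k-a_{k'}$, with $k$ and $k'$ at the same station. Their number is at most a deterministic $N\lesssim\ell_j$.

If an exchange occurs $N'$ times, give its $i$th copy the label $i/N'$, and order all copies by their labels. Every partial sum is then within $2K^2$, in each coordinate, of the segment from $0$ to $x'-x$.

We control a process on $\mathbb Z^K$ that starts at $x$. While $a_k-a_{k'}$ is the next exchange, use the action $\alpha+\beta(e_k-e_{k'})\in U$. After the last exchange, use $\alpha$. To couple this process with $\xi$, split off a stream of rate $\beta$ from the moves $a_{k'}$ of $\xi$. When that stream fires, the process makes the move $a_k$, which completes the exchange. At all other times it copies $\xi$.

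The process is always $x+\xi_t$ plus a partial sum of exchanges, and exchanges are completed at rate $\beta$. At time $T_j=(2N+8b)/\beta$ it therefore equals $x'+\xi_{T_j}$, except with probability at most $e^{-b}$.

Since $\ell_j\le\ell_{j+1}^2/\gamma$, we have $T_j\le\ell_{j+1}^2/(8b)$. By (6) and (7), outside an event of negligible probability, the process stays interior and has cost rate $\lesssim\ell_j$ up to time $T_j$. Dynkin's formula, Lemma 3(a) and (c), and $\lambda_\sigma\ge0$ give
$$H(x)\le P_{T_j}H(x')+n^{O(1)}\ell_j^2.$$
Averaging over $\eta$ completes the proof. □

We now use the dimension of $\mathcal H$ to show that $g_j$ has almost no high frequencies. Fix $j\le r$ and write $\ell=\ell_j$. Let $\nu(i)=(\ell-|i|)^+/\ell^2$. This is the law of the difference of two independent uniform variables on $\{0,\dots,\ell-1\}$, so its Fourier transform satisfies $0\le\hat\nu\le1$.

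Let $\kappa$ be the sequence with $\hat\kappa=(1-\hat\nu)^b$. It is supported in $[-b\ell,b\ell]$. For $|\omega|\le\pi$, we have $1-\hat\nu(\omega)\le\ell^2\omega^2/12$ and $|\hat p_i(\omega)|\le(\pi/(3\ell_i|\omega|))^b$. Comparing $|\omega|$ with $2\pi/(3\ell)$ shows that, for all $i\le j$ and all $\omega$,
$$\hat\kappa(\omega)\le2^{-b}\quad\text{or}\quad|\hat p_i(\omega)|\le2^{-b}.\tag{8}$$

For a vector $a$, let $\kappa_ag(z)=\sum_i\kappa(i)g(z+ia)$. Let $\mathrm E_\sigma$ denote expectation over independent uniform bits.

**Lemma 5.** *If $v$ has level greater than $j$, then $\mathrm E_\sigma|\kappa_{d_v}g_j(z)|$ is negligible, uniformly in $z\in\mathbb Z^K$.*

**Proof:** Number the level-$j$ children of $v$ as $1,\dots,b$, and condition on all bits except theirs. In this proof, $\sigma\in\{0,1\}^b$ denotes their bits and $\eta$ denotes $(\eta_1,\dots,\eta_b)$. Then
$$X_j=\sum_{i=1}^b\eta_id_i-(\sigma^T\eta)\,d_v+X',$$
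where $X'$ is independent of $\eta$ and its law does not depend on $\sigma$.

Consider functions of $(\eta,t)$, with $t$ an integer and $|t|\le4b^2\ell$. Give them the inner product $\langle\phi,\psi\rangle=\mathrm E_\eta\sum_t\phi\psi$. Define
$$\phi_H(\eta,t)=\mathrm E_{X'}\,\mathcal L_\alpha H\Big(z+\sum_i\eta_id_i+td_v+X'\Big),\qquad \psi_\sigma(\eta,t)=\kappa(t+\sigma^T\eta).$$
Then $\kappa_{d_v}g_j(z)=\langle\phi_{H_\sigma},\psi_\sigma\rangle$. Lemma 3(a) gives $\|\phi_{H_\sigma}\|\le\delta^{-O(1)}$. The space $\Phi=\{\phi_H:H\in\mathcal H\}$ does not depend on $\sigma$.

By Parseval's identity and (8),
$$\sum_{\sigma'}|\langle\psi_\sigma,\psi_{\sigma'}\rangle|\le\frac1{2\pi}\int_{-\pi}^{\pi}\hat\kappa^2\,(1+|\hat p_j|)^b\,d\omega\le\max\{2^{-b},(1+2^{-b})^b\}\le2.$$
So the Gram matrix of the $\psi_\sigma$ has norm at most 2. Equivalently, $\sum_\sigma\langle\phi,\psi_\sigma\rangle^2\le2\|\phi\|^2$ for every $\phi$.

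Let $\Pi$ be the orthogonal projection onto $\Phi$. Summing over an orthonormal basis of $\Phi$ gives $\sum_\sigma\|\Pi\psi_\sigma\|^2\le2\dim\mathcal H$. Hence
$$\mathrm E_\sigma|\langle\phi_{H_\sigma},\psi_\sigma\rangle|\le\delta^{-O(1)}\,(2^{1-b}\dim\mathcal H)^{1/2},$$
which is negligible. □

For a function $g$ that depends on $\sigma$, define
$$\|g\|_R=\max_{\|z\|_\infty\le R}\mathrm E_\sigma|g(z)|.$$
Lemma 5 leads to an analogue of Bernstein's inequality for band-limited functions.

**Lemma 6.** *For $j\le r$, every buffer $k$ and every $R\ge0$,*
$$\|\nabla_kg_j\|_R\le\frac{n^3}{\ell_j}\,\|g_j\|_{R+2b\ell_j}+\text{negligible}.$$

**Proof:** Let $\Lambda$ be the sequence with $\hat\Lambda=1-\hat\kappa$, and let $\Lambda'$ and $\nu'$ denote first differences. Since $0\le\hat\Lambda\le b\hat\nu$, Parseval's identity gives $\sum_i\Lambda'(i)^2\le b^2\sum_i\nu'(i)^2=2b^2/\ell^3$. The support of $\Lambda'$ has at most $2b\ell$ points, so $\sum_i|\Lambda'(i)|\le2b^{3/2}/\ell$. For every vector $a$,
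$$|g_j(z+a)-g_j(z)|\le\sum_i|\Lambda'(i)|\,|g_j(z+ia)|+|\kappa_ag_j(z)|+|\kappa_ag_j(z+a)|.\tag{9}$$

The last two terms are small for two classes of vectors.

The first class consists of the vectors $m_k$, the vectors $\zeta_v$ of level $j$, and the vectors $\bar\zeta_v$ of lower levels. Each occurs in $X_j$ with an independent coefficient of law $p_i$, for some $i\le j$. By (8), the convolution $\kappa*p_i$ is bounded by $2^{-b}$, and its support has $\delta^{-O(1)}$ points. Thus $\kappa_ag_j$ is negligible everywhere.

The second class consists of the vectors $d_v$ of level greater than $j$. For these, Lemma 5 applies.

To express $e_k$ in these vectors, start from $e_k=m_k+\sum_vD_v(e_k)d_v$. The sum involves at most one node and its parent. Then substitute repeatedly
$$d_v=\begin{cases}\zeta_v+\sigma_vd_{v'},&v\text{ of level }j,\\ \bar\zeta_v+\sigma_v(d_{v'}-m_{l_v}+m_{q_{v'}}),&v\text{ of level below }j.\end{cases}$$
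This writes $e_k$ as a signed sum of at most $6r+3$ vectors from the two classes. The sum depends on at most $r$ bits.

For each of the at most $2^r$ values of these bits, apply (9) along the corresponding path from $z$ to $z+e_k$, and take expectations over the $\sigma$ having those values. The points at which $g_j$ is evaluated are now fixed and lie within distance $2b\ell$ of $z$. The claim follows because $2^r(6r+3)\cdot2b^{3/2}\le n^3$. □

## 7 A bound for arbitrary basis functions

We can now pass from the largest scale to the smallest.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For all but a fraction $1/n$ of the bit vectors $\sigma$,*
$$\lambda_{\mathcal V}(c_\sigma)\le(1-\rho)^{r/(r+5)}\,\lambda^*(c_\sigma).$$

**Proof:** For $1\le j\le r+1$, let $\tau_j=\ell_j^2/n^{10}$. With $T_0=0$, define
$$Q_j=\frac1{\tau_j}\int_{T_{j-1}}^{T_{j-1}+\tau_j}P_t\,dt,\qquad A_j=\|Q_jg_j\|_{n^3\ell_j}.$$
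We have $2T_{j-1}\le\tau_j$ and $2\tau_j\le\ell_j^2/(8b)$. By (6), the walk stays within distance $\ell_j$ of the origin up to time $2\tau_j$, except with negligible probability.

*Removing the time average.* Let $j\le r$ and $t\le2\tau_j$. Summing Lemma 6 along a monotone lattice path from $z$ to $z+\xi_t$ gives
$$\|P_tg_j-g_j\|_R\le2K\sqrt{\tau_j}\,\frac{n^3}{\ell_j}\,\|g_j\|_{R+3b\ell_j}+\text{negligible}.$$
The coefficient is at most $16/n\le1/2$. Therefore
$$\|g_j\|_R\le\|Q_jg_j\|_R+\tfrac12\|g_j\|_{R+3b\ell_j}+\text{negligible}.$$
Iterate this $b$ times, starting from $R=\ell_j$. The radii stay below $n^3\ell_j$, and the remainder is negligible by Lemma 3(a). Thus
$$\|g_j\|_{\ell_j}\le2A_j+1.\tag{10}$$

*The largest scale.* We have $\tau_1Q_1g_1=P_{\tau_1}F_1-F_1$. Lemma 3(b), together with (6) and (7), gives
$$A_1\lesssim\delta^{-2}/\ell_1\lesssim\gamma^2 .$$

*From one scale to the next.* Write $T=T_j$ and $\tau=\tau_{j+1}$, so that
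$$\tau Q_{j+1}g_{j+1}=P_{T+\tau}F_{j+1}-P_TF_{j+1}.$$
Apply Lemma 4 to both terms. For $\|z\|_\infty\le n^3\ell_{j+1}$, and up to negligible errors,
$$P_\tau F_j-P_{2T}F_j-2\Delta_j\ \le\ \tau Q_{j+1}g_{j+1}\ \le\ P_{2T+\tau}F_j-F_j+2\Delta_j .$$
Each difference involving $F_j$ is at most $\int_0^{2\tau}P_t|g_j|\,dt$ in absolute value. Since $(n^3+1)\ell_{j+1}\le\ell_j$, inequality (10) gives
$$A_{j+1}\le2\|g_j\|_{\ell_j}+\frac{2\Delta_j}{\tau}+1\le4A_j+n^{O(1)}\gamma^2 .$$
As $4^r\le n$, we conclude that $A_{r+1}\lesssim\gamma^2$.

*The smallest scale.* Recall that $\ell_{r+1}=\gamma^2$. By Lemma 3(c) and (7),
$$g_{r+1}(z)\ge\lambda_\sigma-n^{O(1)}\gamma^2\qquad\text{for }\|z\|_\infty\le\ell_{r+1}.$$
Lemma 3 also shows that $\lambda_\sigma\le\delta^{-O(1)}$. Applying $Q_{r+1}$ at $z=0$ therefore gives $\mathrm E_\sigma\lambda_\sigma\le A_{r+1}+n^{O(1)}\gamma^2$.

The feasible values $\lambda_\sigma\ge0$ were arbitrary, and $\lambda=0$ is always feasible. Hence
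$$\mathrm E_\sigma\lambda_{\mathcal V}(c_\sigma)\le n^{O(1)}\delta^{-4/(r+4)}.$$
Now $\frac5{r+5}-\frac4{r+4}\ge\frac1{30r}$ and $\delta^{-1/(30r)}\ge n^{C/30}$. For large $C$, Markov's inequality gives $\lambda_{\mathcal V}(c_\sigma)\le\frac1{10}\delta^{-5/(r+5)}$ for all but a fraction $1/n$ of the $\sigma$. Lemma 2 completes the proof. □

The parameter $r$ trades the size of the basis against the size of the gap.

**Corollary 1.** *Each of the following holds for arbitrarily large networks in which $1/(1-\rho)$ is polynomial in $K$. Basis functions have polynomial growth, and holding costs take values in $\{(1-\rho)^6,1\}$.*

*(a) For every $\mathcal V$ of dimension at most $2^{(K-4)/16}$, some $c$ has $\lambda_{\mathcal V}(c)\le(1-\rho)^{1/6}\lambda^*(c)$.*

*(b) Fix $\varepsilon>0$ and let $a=1/(2\lceil5/\varepsilon\rceil)$. For every $\mathcal V$ of dimension at most $2^{K^a}$, some $c$ has $\lambda_{\mathcal V}(c)\le(1-\rho)^{1-\varepsilon}\lambda^*(c)$.*

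**Proof:** Take $1/\delta=n^{Cr}$ and $b$ large. For (a), take $r=1$, so that $K=8b+4$. For (b), take $r=\lceil5/\varepsilon\rceil$, so that $K^a\le\sqrt{8(b+1)}\le b/2$. □

By Lemma 1, the exponent in (b) cannot exceed 1. The corollary also covers any method that sees the costs and then selects its basis from a fixed dictionary of the stated size.

For the architectures in common use, knowing the costs does not help.

**Corollary 2.** *For each sufficiently large network in Corollary 1(b), there is one cost vector $c$ such that $\lambda_{\mathcal V}(c)\le(1-\rho)^{1-\varepsilon}\lambda^*(c)$ in both of the following cases:*

*(a) $\mathcal V$ is spanned by all functions of polynomial growth that involve at most $K^a$ buffers;*

*(b) $\mathcal V$ consists of all polynomials.*

**Proof:** For large $b$ we have $2\le K^a\le b/(6\log_2(1/\delta))$, so Theorem 1 gives (a). For (b), let $h$ be a polynomial that is feasible with $\lambda\ge0$. Then $h_{1-\delta/2}$ is a polynomial of the same degree, and by (3) its differences grow at most linearly. So $h$ has degree at most 2 and belongs to the space in (a). □

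Finally, we state the result in the language of balance equations used in [5, 14, 4].

**Corollary 3.** *Let Assumption 1 hold, and let $\phi_1,\dots,\phi_m$ be fixed functions of polynomial growth with $m\le2^{b/2}$. For all but a fraction $1/n$ of the $\sigma$, some finitely supported distribution on states and available actions satisfies*
$$\mathrm E\,\mathcal L_u\phi_i(x)=0\ \text{ for all }i,\qquad \mathrm E\,c_\sigma^Tx\le2(1-\rho)^{r/(r+5)}\lambda^*(c_\sigma).$$

**Proof:** We may assume that the $\mathcal L_u\phi_i(x)$ are linearly independent as functions of $(x,u)$. Let $\mathcal V$ be the span of the $\phi_i$, and let $\lambda$ be the claimed bound on the cost. Suppose no such distribution exists. Separation in $\mathbb R^{m+1}$ gives $\mu\ge0$ and $h\in\mathcal V$, not both zero, with $\mu c_\sigma^Tx+\mathcal L_uh(x)\ge\mu\lambda$ everywhere.

Suppose $\mu=0$. Serve each nonempty buffer at rate $\alpha_k/(1-\delta/2)$. By (2) with $x=0$, the nonnegative function $\mathcal L_uh$ has mean zero under a law of full support, so it vanishes for this action at every state. This action is in the relative interior of the available actions. Hence $\mathcal L_uh$ vanishes identically, contradicting linear independence.

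Thus $\mu>0$ and $\lambda\le\lambda_{\mathcal V}(c_\sigma)$. By Theorem 1, this occurs for at most a fraction $1/n$ of the $\sigma$. □

These are actual probability distributions. Adding semidefinite or other constraints that hold for every distribution on states and available actions therefore cannot close the gap.

## 8 Conclusions

We have determined the worst-case accuracy of the first-phase ALP for queueing networks with prespecified basis functions, up to an arbitrarily small power of $1-\rho$. Linear functions lose a factor of at most $1/(1-\rho)$, and $2^{K^a}$ prespecified functions of polynomial growth can lose almost as much. On the same instances, a single function of a signed workload, plus a linear term, certifies a bound of the correct order in $1-\rho$. Fitting basis functions to the costs can therefore reduce their number exponentially.

Several questions remain. Our examples use widely different holding costs, and we do not know which architectures fail when all costs are equal. We also do not know whether the gap $(1-\rho)^{-(1-\varepsilon)}$ persists for $2^{\Omega(K)}$ functions, or whether a similar gap holds when idling is forbidden. Finally, Theorem 1 limits what a basis can certify. It does not decide whether the span of a small prespecified basis always contains a function whose greedy policy is good.

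# References

[1] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. *Advances in Neural Information Processing Systems 15*, 2002.

[2] A.R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

[3] D. Bertsimas, D. Gamarnik, and J.N. Tsitsiklis. Performance of multiclass Markovian queueing networks via piecewise linear Lyapunov functions. *Annals of Applied Probability*, 11(4):1384–1428, 2001.

[4] D. Bertsimas and J. Niño-Mora. Optimization of multiclass queueing networks with changeover times via the achievable region approach: Part II, the multi-station case. *Mathematics of Operations Research*, 24(2):331–361, 1999.

[5] D. Bertsimas, I.C. Paschalidis, and J.N. Tsitsiklis. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability*, 4(1):43–75, 1994.

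[6] S.O. Chan, J.R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[7] D.P. de Farias and B. Van Roy. Approximate linear programming for average-cost dynamic programming. *Advances in Neural Information Processing Systems 15*, 2002.

[8] D.P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6):850–865, 2003.

[9] I. Diakonikolas, D.M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*, 2017.

[10] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47(4), 2018.

[11] C. Guestrin, D. Koller, R. Parr, and S. Venkataraman. Efficient solution algorithms for factored MDPs. *Journal of Artificial Intelligence Research*, 19:399–468, 2003.

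[12] J.M. Harrison and J.A. Van Mieghem. Dynamic control of Brownian networks: State space collapse and equivalent workload formulations. *Annals of Applied Probability*, 7(3):747–771, 1997.

[13] F.P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[14] S. Kumar and P.R. Kumar. Performance bounds for queueing networks and scheduling policies. *IEEE Transactions on Automatic Control*, 39(8):1600–1611, 1994.

[15] S. Li, A.A. Cire, A. Diamant, and V. Sarhangian. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.

[16] J.R. Morrison and P.R. Kumar. New linear program performance bounds for queueing networks. *Journal of Optimization Theory and Applications*, 100(3):575–597, 1999.

[17] Y. Nazarathy, L. Rojas-Nandayapa, and T.S. Salisbury. Non-existence of stabilizing policies for the critical push-pull network and generalizations. *Operations Research Letters*, 41(3), 2013.

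[18] P. Pakiman, S. Nadarajah, N. Soheili, and Q. Lin. Self-guided approximate linear programs. arXiv:2001.02798, 2020.

[19] C.H. Papadimitriou and J.N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2):293–305, 1999.

[20] P. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110:568–582, 1985.

[21] M.H. Veatch. Approximate linear programming for average cost MDPs. *Mathematics of Operations Research*, 38(3):535–544, 2013.

[22] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
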